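\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathcal{B}}

\title{A Short Convergence Proof for Differentially Private\\ Local Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameters chosen on sensitive validation data can disclose information about the users in that data. The DP-GIBO algorithm of Sopa, Marusic, Avella Medina and Cunningham limits this disclosure by running noisy gradient descent on Gaussian Process estimates of the users' gradients. Their main theorem bounds the local suboptimality gap and the number of function evaluations. We give a short proof of this theorem under the same assumptions. We control the surrogate errors of all users and the privacy noise together, as one Gaussian vector. A single induction on the distance to the minimizer then keeps the iterates in the strongly convex region and gives the rate. The same argument squares the privacy term in the bound and removes the logarithm from the approximation term.
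\end{abstract}

\section{Introduction}

A tuned hyperparameter is a function of the validation data, so a private learning pipeline has to make the tuning step private as well. Methods for doing so have been built on random search \citep{liu,papernot} and on global Bayesian optimization (BO) \citep{kusner}. Both become expensive as the number $d$ of hyperparameters grows.

Local BO reduces this cost by asking only for a local minimum. In particular, Gradient Informative Bayesian Optimization (GIBO) \citep{muller,wu} spends its queries on learning the gradient at the current iterate. Sopa et al.\ \citep{sopa} introduced a private version, DP-GIBO. Their main result \citep[Theorem~3.6]{sopa} says that, with $n$ users and a start near a local minimum, order $\log n$ iterations reduce the suboptimality gap to the sum of a privacy term and an approximation term.

Their proof uses ten lemmas. It bounds the surrogate error user by user, treats the privacy noise separately, and runs two recursions, one for distances and one for function values. It counts evaluations by expanding an explicit posterior covariance bound from \citep{wu}. Here we show that three short lemmas and one recursion suffice. Beyond textbook calculus and probability, we use only the fact that a smooth kernel has smooth sample paths.

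\paragraph{Contributions.}
(1) We give a complete proof of the DP-GIBO convergence theorem (Theorem~\ref{thm:main}), including the existence of the constants in its statement.
(2) We obtain it from a sharper bound with explicit constants (Theorem~\ref{thm:explicit}).
(3) We bound the number of evaluations uniformly up to the boundary of the search space, a case that the design lemma of \citep{sopa} excludes by hypothesis.

\section{Preliminaries and Motivation}

We recall the role of privacy and the Gaussian Process facts that we need, fix the problem, and then identify the earlier ideas on which the proof draws.

\subsection{Differential Privacy}

A mechanism is $\mu$-Gaussian differentially private ($\mu$-GDP) if testing between its outputs on two datasets that differ in one user is no easier than testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ \citep{dong}. An average of $n$ vectors clipped to norm $B$ has sensitivity at most $2B/n$. By the Gaussian mechanism and composition, $T$ such averages are jointly $\mu$-GDP if each receives Gaussian noise of standard deviation
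\[
\nu:=\frac{2B\sqrt T}{n\mu}.
\]
This is the privacy guarantee of \citep[Theorem~3.1]{sopa}. Privacy enters the convergence analysis only through the value of $\nu$.

\subsection{Gaussian Processes (GPs)}

Let $k$ be a stationary kernel on $\mathbb R^d$ of class $C^{4+\alpha}$, $\alpha>0$. Then $\ell\sim\mathcal{GP}(0,k)$ has a version with $C^2$ paths \citep[Theorem~3.1]{dacosta}, and we always use it. The process and its first two derivatives are jointly Gaussian and stationary. Put
\[
K:=\max_{\|v\|=\|v'\|=1}\E\big(v^\top\nabla^2\ell(0)\,v'\big)^2<\infty .
\]
For an isotropic kernel, $K$ is determined by the restriction of $k$ to a plane, so it does not grow with $d$. For example, $K=3$ for the unit RBF kernel. Integrating the Hessian along a segment and using Jensen's inequality gives
\begin{equation}\label{eq:increment}
\E\big(\partial_j\ell(\theta')-\partial_j\ell(\theta)\big)^2\le K\|\theta'-\theta\|^2 .
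\end{equation}

A design $\mathcal D$ is a finite list of points, with repetitions allowed as in \citep{sopa}. Let $\mathbf y$ be $\ell(\mathcal D)$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$. For fixed $\mathcal D$ and $\theta$, the conditional law of $\nabla\ell(\theta)$ given $\mathbf y$ is $\mathcal N(A(\mathcal D,\theta)\mathbf y,\Sigma(\mathcal D,\theta))$, where
\[
A(\mathcal D,\theta)=\nabla k(\theta,\mathcal D)\big(k(\mathcal D,\mathcal D)+\sigma^2I\big)^{-1},\qquad
\Sigma(\mathcal D,\theta)=\nabla k(\theta,\theta)\nabla^\top-A(\mathcal D,\theta)\,k(\mathcal D,\theta)\nabla^\top .
\]
Here $\nabla$ on the left differentiates the first argument of $k$, and $\nabla^\top$ on the right the second. A conditional mean minimizes mean squared error, so every estimator $\hat g(\mathbf y)$ satisfies
\begin{equation}\label{eq:optimal}
\Tr\Sigma(\mathcal D,\theta)\le \E\|\hat g(\mathbf y)-\nabla\ell(\theta)\|^2 .
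\end{equation}

\subsection{Problem setting}

The search space $\Theta\subset\mathbb R^d$ is compact and convex. User $i\in[n]$ has a validation loss $\ell_i=\mathcal L(\cdot,x_i)$, and the objective is $f=\frac1n\sum_{i=1}^n\ell_i$. One \emph{function evaluation} at $z\in\Theta$ returns $\ell_1(z),\dots,\ell_n(z)$, each with fresh independent $\mathcal N(0,\sigma^2)$ noise. Gradients are never observed. We write $\ball_r(p)$ for the closed ball of radius $r$ about $p$, and $\|\cdot\|$ for the Euclidean and operator norms.

\subsection{Related work}

\paragraph{Private Hyperparameter Tuning \& BO.}
The algorithm and the theorem are due to Sopa et al.\ \citep{sopa}, whose proof is the only one we know. We keep two of its observations: clipping cannot move an estimate away from a gradient of norm at most $B$ (their Lemma~A.1), and a gradient step contracts the distance to the minimizer (their Lemma~A.7). They use the contraction only to confine the iterates. We also take the rate from it.

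\paragraph{Bayesian Optimization.}
Wu et al.\ \citep{wu} gave the first convergence analysis of GIBO, computing posterior covariances on replicated finite-difference designs. Bounding an optimal kernel formula by a simpler competitor, as in \eqref{eq:optimal}, is a standard device in numerical differentiation \citep{davydov}. Von Rohr, Vernade and Fiedler \citep[Section~4.3]{vonrohr} recently applied it to GIBO and obtained batch-size rates for Mat\'ern and RBF kernels that are sharper than the one needed here. Their convergence results concern a fixed RKHS objective, without privacy or clipping, and assume a margin from the boundary. Our Lemma~\ref{lem:batch} uses the same device, with a shifted forward difference that needs neither a margin nor a formula for the kernel.

\paragraph{Noisy Gradient Descent.}
The analysis of gradient descent with bounded errors by contraction is classical \citep{polyak}. For private gradient descent with exact gradients, Avella-Medina, Bradshaw and Loh \citep[Theorem~2]{avella} bound the distance to the minimizer by the order of the privacy noise. Our squared privacy term is the black box counterpart of their bound.

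\paragraph{Gaussian estimates.}
The Chernoff calculation in Lemma~\ref{lem:error} is a crude form of the usual bound for Gaussian quadratic forms \citep{hsu}; the saving comes from the vector to which we apply it. To show that the minimum is nondegenerate we use the occupation-measure idea of Armentano, Aza\"is and Le\'on \citep[Proposition~2.1]{armentano}, with a rescaling in place of their polydisk estimate.

\section{Differentially Private Gradient Informative Bayesian Optimization}

\subsection{Algorithm}

Algorithm~\ref{alg} is DP-GIBO in our notation. The acquisition function of \citep{sopa} is the trace in Line~3, and ties are broken by a fixed measurable rule. The procedure is undefined if an iterate leaves $\Theta$ or if no batch meets the tolerance. In either case we stop the run and count it as a failure.

\begin{algorithm}[h]
\caption{DP-GIBO \citep{sopa}}\label{alg}
\begin{algorithmic}[1]
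\STATE \textbf{Input:} $B,\varepsilon,\sigma,\eta,\mu>0$, $T\in\mathbb N$, a data-independent $\theta^{(0)}\in\Theta$, and $\mathcal D_{-1}=\emptyset$
\FOR{$t=0,\dots,T-1$}
\STATE Find the least $b\ge1$ for which $\min_{\mathbf z\in\Theta^b}\Tr\Sigma(\mathcal D_{t-1}\cup\mathbf z,\theta^{(t)})\le\varepsilon$
\STATE Evaluate at a minimizing $\mathbf z$ and set $\mathcal D_t=\mathcal D_{t-1}\cup\mathbf z$
\STATE $g_t^{(i)}=A(\mathcal D_t,\theta^{(t)})\,\mathbf y_i$, where $\mathbf y_i$ lists all observations of user $i$ so far
\STATE $g_t=\frac1n\sum_{i=1}^n\Pi_B(g_t^{(i)})$, where $\Pi_B$ is the projection onto $\ball_B(0)$ (clipping)
\STATE $\theta^{(t+1)}=\theta^{(t)}-\eta(g_t+\nu w_t)$, with a fresh $w_t\sim\mathcal N(0,I)$
\ENDFOR
\STATE \textbf{Return} $\theta^{(T)}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}\label{sec:theory}

We work under the two assumptions of \citep{sopa}.

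\begin{assumption}\label{as:gp}
The losses $\ell_1,\dots,\ell_n$ are independent draws from $\mathcal{GP}(0,k)$. The kernel $k$, which is also the kernel of the algorithm, is positive definite, non-constant, stationary, isotropic, and of class $C^{4+\alpha}$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}\label{as:min}
The path $f$ has a local minimizer $\theta^*$ in the interior of $\Theta$.
\end{assumption}

The point $\theta^*$ is any measurable choice of such a minimizer. Since $f$ is random, hypotheses about $\theta^*$ are events. A statement that holds ``with probability at least $1-\delta$'' under such hypotheses means that the event where the hypotheses hold and the conclusion fails has probability at most $\delta$.

Call the losses \emph{$(L,B,\tau,r)$-regular} if
\begin{equation}\label{eq:regular}
\begin{gathered}
\|\nabla^2f\|\le L\quad\text{and}\quad\max_i\|\nabla\ell_i\|\le B\quad\text{on }\Theta,\\
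\ball_r(\theta^*)\subset\Theta\quad\text{and}\quad\nabla^2f\succeq\tau I\quad\text{on }\ball_r(\theta^*).
\end{gathered}
\end{equation}
For $C^2$ paths these are the smoothness, bounded gradient and local strong convexity conditions of \citep[Lemmas~3.3 and~3.5]{sopa}.

\begin{lemma}[Regularity]\label{lem:regular}
Under Assumptions~\ref{as:gp} and~\ref{as:min}, for each $\delta\in(0,1)$ there are positive constants $L(\delta),B(\delta),\tau(\delta),r(\delta)$ for which the losses are regular with probability at least $1-\delta$.
\end{lemma}

Fix any constants with this property. As in the proof in \citep{sopa}, one event of probability $1-\delta$ carries all the conditions in \eqref{eq:regular}. Write $F_t=f(\theta^{(t)})-f(\theta^*)$.

\begin{theorem}[{Sopa et al.\ \citep[Theorem~3.6]{sopa}}]\label{thm:main}
Under Assumptions~\ref{as:gp} and~\ref{as:min}, suppose that $\eta\le1/L(\delta)$, $B\ge B(\delta)$, $\omega\in\mathbb N$,
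\[
n=\Omega\bigg(\frac{\sqrt{T(d+\log\frac T\delta)}}{\mu}\bigg),\qquad
\varepsilon=\frac{d\sigma}{\sqrt\omega}\le\frac{\tau(\delta)^2r(\delta)^2}{20\log\frac{2nT}{\delta}},\qquad
\|\theta^{(0)}-\theta^*\|\le r(\delta).
\]
For $T\asymp\log n$, with probability at least $1-2\delta$, Algorithm~\ref{alg} makes $O(\omega d\log n)$ function evaluations and attains
\[
F_T=O\Bigg(\frac{\sqrt{\log n\,(d+\log\frac{\log n}{\delta})}}{n\mu}+\frac{\sigma d\log\frac n\delta}{\sqrt\omega}\Bigg).
\]
\end{theorem}

As in \citep{sopa}, the asymptotic notation treats the kernel and $L,B,\tau,r,\eta$ as constants, and the hidden constants in the conditions on $n$ and $T$ must be large enough. For us it suffices that the constant in $\Omega$ is $8B/(\tau r)$ and that $\eta\tau T\ge\log(n\mu)$. We deduce the theorem from the following statement, which hides no constants.

\begin{theorem}\label{thm:explicit}
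Let Assumptions~\ref{as:gp} and~\ref{as:min} hold, and let $L,\tau,r>0$ and $\delta\in(0,1)$ be arbitrary. Take $\varepsilon=d\sigma\omega^{-1/2}$ and put
\begin{equation}\label{eq:Delta}
u=\log\frac T\delta,\qquad \rho=\frac{\sqrt{T(d+u)}}{n\mu},\qquad
\Delta^2=32B^2\rho^2+4\varepsilon\Big(1+\frac{2u}{n}\Big).
\end{equation}
Suppose that $\eta\le1/L$ and $\Delta\le\tau r$. With probability at least $1-\delta$ the following holds. If the losses are $(L,B,\tau,r)$-regular and $\theta^{(0)}\in\ball_r(\theta^*)$, then all $T$ iterations are executed, each uses at most $(d+1)\lceil4(8K+\tau^2)\omega\rceil$ evaluations, and
\[
\|\theta^{(T)}-\theta^*\|\le e^{-\eta\tau T}r+\frac\Delta\tau,\qquad
F_T\le L\Big(e^{-2\eta\tau T}r^2+\frac{\Delta^2}{\tau^2}\Big).
\]
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:main}, this gives
\begin{equation}\label{eq:sharper}
F_T=O\Bigg(\frac{\log n\,(d+\log\frac{\log n}{\delta})}{n^2\mu^2}+\frac{\sigma d}{\sqrt\omega}\Big(1+\frac1n\log\frac{\log n}{\delta}\Big)\Bigg).
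\end{equation}
The privacy term is the square of the one in Theorem~\ref{thm:main}. The approximation term has no logarithmic factor once $n\ge\log(T/\delta)$.

\paragraph{Comparison to earlier proofs.}
Table~\ref{tab} lists what each step requires. The original argument could already be shortened in its second row by the technique of \citep{vonrohr}, and its appeal to Bulinskaya's lemma could be replaced by the argument of \citep{armentano}. That would leave the last two rows unchanged. Indeed, the last-iterate analysis in \citep{vonrohr} also proves confinement first and then runs a separate recursion on function values.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}p{0.15\textwidth}p{0.48\textwidth}p{0.29\textwidth}@{}}
\toprule
Step & Sopa et al.\ \citep{sopa} (their numbering) & This paper\\
\midrule
Regularity & Lemmas 3.3, 3.5: Borell--TIS, Fernique's theorem, Bulinskaya's lemma & Fatou's lemma, twice\\[2pt]
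Batch size & Lemmas A.5, A.6: covariance bound of \citep{wu}, Bochner's theorem, expansion of a ratio, two cases & Error of one forward difference\\[2pt]
Random errors & Lemmas A.1--A.4: two cited tail bounds, union bound over users and iterations & One Gaussian vector per iteration\\[2pt]
Optimization & Lemmas A.7, A.8: confinement, descent inequality, then a Polyak--{\L}ojasiewicz recursion & One induction on distances\\
\bottomrule
\end{tabular}
\caption{\textit{Ingredients of the two proofs.} Both also use $C^2$ sample paths, Gaussian conditioning, and the fact that clipping is nonexpansive.}\label{tab}
\end{table}

\section{Discussion}

The update in DP-GIBO averages over users, so the analysis needs only their mean squared gradient error. This quantity plus the squared privacy noise is the squared norm of one conditionally Gaussian vector, and Line~3 of the algorithm controls its trace. Once that norm is bounded, the algorithm is a contraction with a bounded perturbation.

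\paragraph{Limitations.}
The guarantee remains local. Moreover, $\sqrt n f\sim\mathcal{GP}(0,k)$, so the curvature of $f$ scales as $n^{-1/2}$, and the regularity constants depend on $n$ as well as on $d$ and $\delta$. The asymptotic notation suppresses this dependence both here and in \citep{sopa}; Theorem~\ref{thm:explicit} should be used when it matters. Finally, passing from distances to function values puts a factor $L/\tau$ into the hidden constant. This does not affect Theorem~\ref{thm:main}, and Appendix~\ref{app:additional} shows how to remove it.

\paragraph{Future work.}
The choice of comparison design enters only through Lemma~\ref{lem:batch}. Adapting the higher-order designs of \citep{vonrohr} to that lemma should reduce the number of evaluations for smoother kernels.

\appendix
\section*{Appendix}

\section{Supporting Lemmas}

\begin{lemma}\label{lem:error}
Under Assumption~\ref{as:gp}, and with $\Delta$ as in \eqref{eq:Delta}, with probability at least $1-\delta$ every executed iteration $t<T$ satisfies
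\[
\frac1n\sum_{i=1}^n\big\|g_t^{(i)}-\nabla\ell_i(\theta^{(t)})\big\|^2+\nu^2\|w_t\|^2\le\frac{\Delta^2}{2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and the observations of iterations $0,\dots,t$. We work on the event, which lies in $\mathcal F_t$, that iteration $t$ is executed.

Given $\mathcal F_t$, the $\ell_i$ are independent, and each has the posterior it would have if $\mathcal D_t$ had been fixed in advance. This follows by induction, starting from the prior. Revealing $w_{t-1}$ does not change the conditional law of the losses, and it determines $\theta^{(t)}$ and the next batch. The $n$ pairs formed by a loss and its new observations are then conditionally independent and Gaussian, so revealing the observations performs an ordinary Gaussian update for each user separately.

The left side of the claim is $\|X\|^2$, where $X\in\mathbb R^{(n+1)d}$ stacks the $n$ vectors $n^{-1/2}(g_t^{(i)}-\nabla\ell_i(\theta^{(t)}))$ and the vector $\nu w_t$. With $\Sigma_t=\Sigma(\mathcal D_t,\theta^{(t)})$, we thus have
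\[
X\mid\mathcal F_t\sim\mathcal N(0,S),\qquad S=\operatorname{diag}\big(\Sigma_t/n,\dots,\Sigma_t/n,\ \nu^2I\big).
\]
Lines 3--4 ensure $\Tr\Sigma_t\le\varepsilon$. Hence $\Tr S\le\varepsilon+\nu^2d$, and the eigenvalues $\lambda_j$ of $S$ are at most $\lambda:=\varepsilon/n+\nu^2$. Since $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$,
\[
\E\big[e^{\|X\|^2/(4\lambda)}\,\big|\,\mathcal F_t\big]=\prod_j\Big(1-\frac{\lambda_j}{2\lambda}\Big)^{-1/2}\le e^{\Tr S/(2\lambda)}.
\]
By Markov's inequality, except with conditional probability at most $e^{-u}=\delta/T$,
\[
\|X\|^2\le2\Tr S+4\lambda u\le2\varepsilon\Big(1+\frac{2u}n\Big)+4\nu^2(d+u)=\frac{\Delta^2}2 .
\]
Take expectations and sum the failure probabilities over $t<T$.
\end{proof}

The next lemma is a deterministic statement about the kernel. It can therefore be applied to a random ball, iterate and design.

\begin{lemma}\label{lem:batch}
Let $k$ be as in Assumption~\ref{as:gp}, let $\theta\in\ball_r(p)\subset\Theta$, and let $\varepsilon=d\sigma\omega^{-1/2}\le\tau^2r^2$. There is a design $\mathbf z$ of $(d+1)\lceil4(8K+\tau^2)\omega\rceil$ points in $\Theta$ such that $\Tr\Sigma(\mathcal D\cup\mathbf z,\theta)\le\varepsilon$ for every design $\mathcal D$.
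\end{lemma}

\begin{proof}
Put
\[
\kappa=8K+\tau^2,\qquad m=\lceil4\kappa\omega\rceil,\qquad h=\sqrt{\frac{\varepsilon}{d\kappa}}\le r,\qquad c=\theta+\frac hr(p-\theta).
\]
Then $\|c-\theta\|\le h$ and $\|c-p\|\le r-h$. So the points $c,c+h\mathbf e_1,\dots,c+h\mathbf e_d$ lie in $\Theta$, where the $\mathbf e_j$ are the coordinate vectors. Let $\mathbf z$ contain $m$ copies of each. For $\ell\sim\mathcal{GP}(0,k)$, let $\bar y_0,\dots,\bar y_d$ be the averages of the noisy observations at these points, and set $\hat g_j=(\bar y_j-\bar y_0)/h$. Then
\[
\hat g_j-\partial_j\ell(\theta)=\int_0^1\big[\partial_j\ell(c+sh\mathbf e_j)-\partial_j\ell(\theta)\big]\,ds+\zeta_j,
\]
where $\zeta_j$ is centered, is independent of $\ell$, and has variance $2\sigma^2/(mh^2)$. Each $c+sh\mathbf e_j$ is within $2h$ of $\theta$. By \eqref{eq:optimal}, Jensen's inequality, \eqref{eq:increment} and $d^2\sigma^2=\omega\varepsilon^2$,
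\[
\Tr\Sigma(\mathcal D\cup\mathbf z,\theta)\le d\Big(4Kh^2+\frac{2\sigma^2}{mh^2}\Big)=\varepsilon\Big(\frac{4K}\kappa+\frac{2\kappa\omega}m\Big)\le\varepsilon.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:theory}}

\subsection*{Proof of Lemma~\ref{lem:regular}}

\begin{proof}
By stationarity and isotropy, $\nabla f(\theta)\sim\mathcal N(0,aI)$ with $a$ independent of $\theta$. We have $a>0$, since otherwise the paths, and hence $k$, would be constant. So $\nabla f(\theta)$ has a bounded density, and by Fubini's theorem the variables
\[
V_j=j^d\vol\{\theta\in\Theta:\|\nabla f(\theta)\|<1/j\},\qquad j\in\mathbb N,
\]
have uniformly bounded expectations. By Fatou's lemma, $\liminf_jV_j<\infty$ almost surely.

Let $H=\nabla^2f(\theta^*)$ and substitute $\theta=\theta^*+v/j$ in $V_j$. For each $v\in\mathbb R^d$, this point lies in $\Theta$ for large $j$, and $j\nabla f(\theta^*+v/j)\to Hv$. Fatou's lemma, now in the variable $v$, gives
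\[
\vol\{v:\|Hv\|<1\}\le\liminf_jV_j<\infty .
\]
If $H$ were singular, the set on the left would contain an infinite cylinder. Thus $H$ is invertible, and $H\succ0$ because $\theta^*$ is a local minimizer.

The paths are $C^2$ and $\Theta$ is compact, so almost surely \eqref{eq:regular} holds with $L=B=j$ and $\tau=r=1/j$ for all large $j$. The events on which it fails decrease with $j$ to a null set. One of them therefore has probability at most $\delta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:explicit}}

\begin{proof}
Fix an outcome in the event of Lemma~\ref{lem:error} for which \eqref{eq:regular} holds and $\theta^{(0)}\in\ball_r(\theta^*)$. The rest of the argument is deterministic. Put $q=1-\eta\tau$, which lies in $[0,1)$ because $\tau\le L$, and
\[
R_t=q^tr+(1-q^t)\frac\Delta\tau\le r .
\]
We show by induction on $t\le T$ that $\theta^{(t)}$ is defined and $\|\theta^{(t)}-\theta^*\|\le R_t$. This holds for $t=0$. Assume it for some $t<T$.

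Since $\theta^{(t)}\in\ball_r(\theta^*)\subset\Theta$ and $\varepsilon\le\Delta^2\le\tau^2r^2$, Lemma~\ref{lem:batch} shows that Line~3 finds a batch of at most the claimed size. So iteration $t$ is executed. Let $\xi_t=g_t+\nu w_t-\nabla f(\theta^{(t)})$. The projection $\Pi_B$ is nonexpansive and fixes each $\nabla\ell_i(\theta^{(t)})$, so
\[
\|\xi_t\|^2\le\frac2n\sum_{i=1}^n\big\|g_t^{(i)}-\nabla\ell_i(\theta^{(t)})\big\|^2+2\nu^2\|w_t\|^2\le\Delta^2 .
\]
As $\nabla f(\theta^*)=0$, we have $\nabla f(\theta^{(t)})=H_t(\theta^{(t)}-\theta^*)$, where $H_t$ is the average of $\nabla^2f$ over the segment from $\theta^*$ to $\theta^{(t)}$. By \eqref{eq:regular} and $\eta\le1/L$, we have $0\preceq I-\eta H_t\preceq qI$. Therefore
\[
\|\theta^{(t+1)}-\theta^*\|=\big\|(I-\eta H_t)(\theta^{(t)}-\theta^*)-\eta\xi_t\big\|\le qR_t+\eta\Delta=R_{t+1},
\]
which completes the induction. Finally, $R_T\le e^{-\eta\tau T}r+\Delta/\tau$, and Taylor's theorem at $\theta^*$ gives
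\[
F_T\le\frac L2R_T^2\le L\Big(e^{-2\eta\tau T}r^2+\frac{\Delta^2}{\tau^2}\Big).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $L,\tau,r$ for $L(\delta),\tau(\delta),r(\delta)$. The condition on $n$, with constant $8B/(\tau r)$, says that $\rho\le\tau r/(8B)$. Also $1+2u/n\le2\log2+2u\le2\log(2nT/\delta)$. Hence
\[
\Delta^2\le32B^2\rho^2+8\varepsilon\log\frac{2nT}\delta\le\Big(\frac12+\frac25\Big)\tau^2r^2,
\]
and Theorem~\ref{thm:explicit} applies. Since $B\ge B(\delta)$, regularity fails with probability at most $\delta$, so the total failure probability is at most $2\delta$.

Outside the failure event, the algorithm makes $O(\omega dT)$ evaluations. The condition $\eta\tau T\ge\log(n\mu)$ gives $e^{-\eta\tau T}\le1/(n\mu)\le\rho$, so
\[
F_T\le L\Big(r^2+\frac{32B^2}{\tau^2}\Big)\rho^2+\frac{4L}{\tau^2}\,\frac{\sigma d}{\sqrt\omega}\Big(1+\frac{2u}n\Big).
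\]
For $T\asymp\log n$ this is \eqref{eq:sharper}. The stated bound follows because $\rho^2\le\frac{\tau r}{8B}\rho$ and $1+2u/n\le2\log(2nT/\delta)=O(\log(n/\delta))$.
\end{proof}

\section{Additional Results}\label{app:additional}

The following remark is not needed for any result above. It shows that the factor $L/\tau$ in our constant can be removed by appending the descent step used in \citep{sopa}. In the proof of Theorem~\ref{thm:explicit}, all iterates lie in $\ball_r(\theta^*)$ and $\|\xi_t\|\le\Delta$. Strong convexity on this ball gives $\|\nabla f(\theta^{(t)})\|^2\ge2\tau F_t$. Smoothness and $\eta\le1/L$ then give
\[
F_{t+1}\le F_t-\frac\eta2\|\nabla f(\theta^{(t)})\|^2+\frac\eta2\|\xi_t\|^2\le(1-\eta\tau)F_t+\frac\eta2\Delta^2 .
\]
On the same event, therefore, $F_T\le(1-\eta\tau)^TF_0+\Delta^2/(2\tau)$.

\end{document}
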